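# Minimax adaptive estimation of random-effects densities in the linear mixed-effects model with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the densities of the random intercept and the random slope in the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, $k\le N$, $j\le J$, when the error distribution is unknown. We first prove an oracle inequality which sharpens those of Mabon (2014) under weaker assumptions. For the usual error distributions, it lowers from 8 to 6 the power of $1/|f_\varepsilon^*|$ paid for estimating the noise. We then determine the minimax rate for effects of Sobolev regularity $s$ and ordinary smooth errors of order $\gamma$ satisfying a standard derivative condition. For the slope it is $N^{-2s/\max(2s+4\gamma+1,\,6\gamma-1)}$, and an analogous result holds for the intercept. These rates are attained without logarithmic loss by estimators which know neither $s$ nor $\gamma$. Any three distinct times suffice, and the errors may be asymmetric.

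**Keywords.** Adaptive estimation. Deconvolution. Linear mixed-effects model. Minimax rate. Oracle inequality.

## 1. Introduction

A linear mixed-effects model describes longitudinal data by giving each individual its own regression line:
$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J.\tag{1}$$
We want to estimate the density $f_\alpha$ of the intercepts or the density $f_\beta$ of the slopes. The dependence between $\alpha_k$ and $\beta_k$ is arbitrary. The following assumptions hold throughout.

- **(A1)** The times $t_1<\dots<t_J$ are known, and $J\ge3$.
- **(A2)** The errors are i.i.d. with an unknown density $f_\varepsilon$, whose Fourier transform $\varphi=f_\varepsilon^*$ has no real zero.
- **(A3)** The pairs $(\alpha_k,\beta_k)$ are i.i.d. and independent of the errors. The density to be estimated is square integrable.

The condition $J\ge3$ is necessary. With two times, any convolution factor of the error law can be absorbed into $(\alpha_k,\beta_k)$.

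The parametric theory of Model (1) is presented in Pinheiro and Bates (2000). Nonparametric identification in such panels is studied by Arellano and Bonhomme (2012) and by Botosaru and Powell (2026). The latter also propose a sieve estimator, whose large-sample theory they leave open.

Nonparametric estimation in Model (1) is a deconvolution problem. For known errors we refer to Fan (1991) and Comte et al. (2006). When a separate sample of errors is available, rates are given by Neumann (1997), and adaptive procedures by Comte and Lacour (2011), Johannes and Schwarz (2013), Kappus and Mabon (2014) and Dattner et al. (2016). Repeated measurements without a slope are treated by Delaigle et al. (2008), Comte and Kappus (2015) and Capitao-Miniconi et al. (2025).

For Model (1) itself, Comte and Samson (2012) and Dion (2014) prove oracle inequalities for known errors. The closest work to ours is Mabon (2014), who treats unknown errors with $t_j=j\Delta$ and $J\ge6$. Up to logarithmic factors, her Theorem 3.2 bounds the risk for $f_\beta$ by
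$$\min_m\Big\{\|f_\beta-f_{\beta,m}\|^2+\frac mN+\frac1{NJ}\int_{-\pi m}^{\pi m}\frac{du}{|\varphi(u/\Delta)|^4}+\frac1N\int_{-\pi m}^{\pi m}\frac{|f_\beta^*(u)|^2}{|\varphi(u/\Delta)|^8}\,du\Big\}.\tag{2}$$
Her Theorem 3.1 is the analogue for $f_\alpha$, with symmetric errors and an observation at time $0$. We know of no sharper bound in this setting, and of no minimax lower bound.

The power 8 in (2) appears because $\varphi$ is learned from a contrast of four observations. Three observations are enough to cancel both effects. Their contrast mixes values of $\varphi$ at different frequencies, which we separate by a product formula of the kind used by Belomestny (2003) for linear forms in two variables. We obtain two results.

1. Theorem 3.2 needs only $J\ge4$ equally spaced times and no condition on the shape of $\varphi$. Up to constants, its bound is never larger than Mabon's. For ordinary smooth errors of order $\gamma>1/3$ and for supersmooth errors, the power 8 becomes 6.
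2. Theorems 3.3 and 4.1 give the exact minimax rates for $f_\alpha$ and $f_\beta$, for every fixed design, over the error class of Dattner et al. (2016), together with adaptive estimators attaining them. These estimators use a further step, which smooths the empirical characteristic function over frequencies.

Section 2 constructs the estimators, and Section 3 selects the cutoff and states the oracle inequalities. Section 4 deals with rates and their optimality. Proofs are in Section 5, and the standard tools they use are in the Appendix.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $g^*(u)=\int e^{iux}g(x)\,dx$, $\|g\|$ for the $\mathbb L^2$ norm, $\langle u\rangle=(1+u^2)^{1/2}$, and
$$\|G\|_m^2=\frac1{2\pi}\int_{-\pi m}^{\pi m}|G(u)|^2du,\qquad m\in\mathcal M_N=\{1,\dots,N\}.$$
The effect of interest is $\theta\in\{\alpha,\beta\}$. Its density is $f$, and $f_m$ is defined by $f_m^*=f^*\mathbf 1_{[-\pi m,\pi m]}$. The ball $\mathcal S(s,L)$ consists of the densities with $\int|f^*(u)|^2\langle u\rangle^{2s}du\le L$. The constants $c,C$ may change from line to line.

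Let $N\ge6$ and $n=\lfloor N/3\rfloor$. We fix three disjoint groups $I_0,I_1,I_2$ of $n$ individuals, and write $\mathbb M_l$ for the empirical mean over $I_l$. The index $k$ is often omitted.

### 2.2. A family of estimators

Set $r=1$ if $\theta=\alpha$ and $0$ is one of the times, and $r=2$ otherwise. Some combination of $r$ observations has the form $Z=\theta+\eta$, where $\eta$ involves only the errors. If $r=1$, take the observation at time $0$. If $r=2$, take $(Y_2-Y_1)/(t_2-t_1)$ for $\beta$ and $(t_2Y_1-t_1Y_2)/(t_2-t_1)$ for $\alpha$. The characteristic function of $\eta$ is
$$D(u)=\prod_{l=1}^r\varphi(d_lu),$$
with known coefficients $d_l\ne0$.

More generally, suppose that each individual provides $P\ge1$ variables $Z_j=\theta+\eta_j$, where the $\eta_j$ are i.i.d. with characteristic function $D$ and independent of $\theta$. Given a function $H$ approximating $1/D$, put
$$X(u)=\frac1P\sum_{j=1}^Pe^{iuZ_j},\qquad f_{H,m}(x)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-iux}H(u)\,\mathbb M_2X(u)\,du.\tag{3}$$

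We construct $H$ from the groups $I_0$ and $I_1$. Let $p=(t_3-t_2)/(t_3-t_1)$ and $q=1-p$. The contrast $R=Y_2-pY_1-qY_3$ is free of both effects, and
$$\psi(v):=\mathbb Ee^{ivR}=\varphi(v)\varphi(-pv)\varphi(-qv).\tag{4}$$

### 2.3. Estimation for arbitrary errors

**Setting I.** The times are equally spaced with step $\Delta$, and $J\ge4$.

- For $\theta=\beta$, fix an integer lag $1\le d\le J/2$ and put $\tau=d\Delta$. We use the variables $(Y_{j+d}-Y_j)/\tau$ for $P=d\lfloor J/(2d)\rfloor\ge J/4$ disjoint pairs $(j,j+d)$. Mabon (2014) takes $d=1$, and the use of long lags comes from Dion (2014).
- For $\theta=\alpha$, assume as in Mabon (2014) that time $0$ is observed and that the errors are symmetric. Put $P=\tau=1$.

In both cases $D(u)=|\varphi(u/\tau)|^r$. Let $U=Y_4-Y_3-Y_2+Y_1$, and define
$$A(v)=|\mathbb Ee^{ivU}|=|\varphi(v)|^4,\qquad B(v)=|\psi(v)|=|\varphi(v)|\,|\varphi(v/2)|^2.$$
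By induction, for every $\ell\ge0$,
$$|\varphi(v)|=F_\ell(v):=A(2^{-\ell}v)^{(-2)^\ell/4}\prod_{0\le j<\ell}B(2^{-j}v)^{(-2)^j}.$$
The sensitivity of these formulas to errors in $A$ and $B$ is measured by
$$\Gamma_\ell(v)=\frac{2^\ell}{A(2^{-\ell}v)}+\sum_{0\le j<\ell}\frac{2^j}{B(2^{-j}v)},\qquad\Gamma(v)=\min_{\ell\ge0}\Gamma_\ell(v).$$

Define $\hat F_\ell$ and $\hat\Gamma_\ell$ by substituting $|\mathbb M_1e^{ivU}|$ and $|\mathbb M_1e^{ivR}|$ for $A(v)$ and $B(v)$, with $1/0=\infty$. Let $\hat\ell$ be the smallest minimizer of $\hat\Gamma_\ell(v)$ over $0\le\ell\le\log_2N$. With $\delta_N=8\sqrt{\log N/n}$ and $v=u/\tau$, set
$$\hat H(u)=\begin{cases}\hat F_{\hat\ell}(v)^{-r}&\text{if }\delta_N\hat\Gamma_{\hat\ell}(v)\le1/4\text{ and }\hat F_{\hat\ell}(v)\ge1/N,\\0&\text{otherwise.}\end{cases}\tag{5}$$
Discarding unreliable frequencies in this way goes back to Neumann (1997).

**Proposition 2.1.** *In Setting I, $|\hat H|\le N^2$. For each $u$ there is an event $\Omega_u$, with $\mathbb P(\Omega_u^c)\le CN^{-15}$, on which*
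$$|\hat H(u)D(u)|\le2,\qquad|\hat H(u)D(u)-1|\le C\big(1\wedge\delta_N\Gamma(u/\tau)\big).$$
*The constant $C$ is numerical.*

### 2.4. Estimation for ordinary smooth errors

For $\gamma>1/2$, let $\mathcal E(\gamma,K)$ be the set of error densities such that $\mathbb E\varepsilon=0$, $\mathbb E\varepsilon^4\le K$ and, for some real $x_0$ and all $v$,
$$K^{-1}\langle v\rangle^{-\gamma}\le|\varphi(v)|\le K\langle v\rangle^{-\gamma},\qquad\Big|\frac d{dv}\big(e^{-ivx_0}\varphi(v)\big)\Big|\le K\langle v\rangle^{-\gamma-1}.\tag{6}$$
This is the class of Dattner et al. (2016), recentred. It contains the Laplace law and the centred gamma laws. Centring is needed to identify $f_\alpha$, and is no restriction for $f_\beta$.

**Setting II.** The design is any fixed design satisfying (A1), $P=1$, and $f_\varepsilon\in\mathcal E(\gamma,K)$ with $\gamma$ and $K$ unknown.

Iterating (4) recovers $\varphi$, including its phase (see Section 5.2):
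$$\varphi(v)=\prod_{j,k\ge0}\psi\big((-p)^j(-q)^kv\big)^{(-1)^{j+k}\binom{j+k}{j}}.\tag{7}$$

We first estimate $\gamma$. Let $\hat k$ be the least $k\in\{2,\dots,N\}$ with $|\mathbb M_0e^{ikR}|\le n^{-1/4}$, or $\hat k=N$ if there is none. Put
$$\hat\gamma=\frac12\vee\frac{\log n}{12\log\hat k}.$$
For $g\ge1/2$, define
$$x_g=n^{1/(6g+2)},\qquad\rho_g=\big(2g-\tfrac13\big)\vee\tfrac76,\qquad V_g=x_g^{1+1/\rho_g},$$
$$\kappa_g(u)=\min\big\{n^{-1/2}\langle u\rangle^{3g},\ (\langle u\rangle/V_g)^{\rho_g}\big\}.$$
The first term of the minimum is the smaller one exactly when $\langle u\rangle\le x_g$. The function $\kappa_\gamma$ will be the relative accuracy with which $D$ is estimated.

Next let $W(x)=(|x|^{6\hat\gamma+2}/n)^{1/3}$, and estimate $\psi$ by
$$\tilde\psi(x)=\begin{cases}\mathbb M_1\big[e^{ixR}-ixR\big]&\text{if }|x|\le1,\\ \mathbb M_1\big[e^{ixR}\big]&\text{if }1<|x|\le x_{\hat\gamma},\\ \mathbb M_1\Big[e^{ixR}\,\dfrac{\sin(W(x)R)}{W(x)R}\Big]&\text{if }|x|>x_{\hat\gamma}.\end{cases}$$
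The last line averages the empirical characteristic function over $[x-W(x),x+W(x)]$. It favours the individuals whose three observations are almost aligned.

Let $\tilde\varphi(v)$ be the product (7) with $\tilde\psi$ in place of $\psi$, or $0$ if one of these values of $\tilde\psi$ vanishes. The product converges absolutely, because $|\tilde\psi(x)-1|\le x^2\,\mathbb M_1R^2/2$ on $[-1,1]$ and $p^2+q^2<1$. Finally, let $\tilde D(u)=\prod_l\tilde\varphi(d_lu)$ and
$$\tilde H(u)=\begin{cases}1/\tilde D(u)&\text{if }\kappa_{\hat\gamma}(u)\le1\text{ and }|\tilde D(u)|\ge\langle u\rangle^{-r\hat\gamma}\kappa_{\hat\gamma}(u)^{1/2},\\0&\text{otherwise.}\end{cases}\tag{8}$$

**Proposition 2.2.** *In Setting II, $|\tilde H|\le N^2$. For $N\ge N_0$ there is an event $\Omega$, determined by the group $I_0$ and satisfying $\mathbb P(\Omega^c)\le4Ne^{-\sqrt n/16}$, on which, for all $|u|\le\pi N$,*
$$\mathbb E\big[|\tilde H(u)D(u)-1|^2\,\big|\,I_0\big]\le C\big(1\wedge\kappa_\gamma(u)^2\big),\qquad\mathbb E\big[|\tilde H(u)D(u)|^4\,\big|\,I_0\big]\le C.$$
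*Here $C$ and $N_0$ depend only on $\gamma$, $K$ and the design.*

## 3. Model selection

The cutoff is chosen by penalization, in the manner of Birgé and Massart (1997). For a multiplier $H$, put
$$\Xi_H(m)=\|H\|_m^2,\qquad Q_H(m)=\|H^2\|_m,\qquad\lambda_H(m)=\log\big(e+m+\Xi_H(m)\big),$$
$$\Lambda_H=\Xi_H+\min\big(\lambda_H\Xi_H,\ \lambda_H^2Q_H\big),\qquad\mathrm{pen}_H(m)=\frac{400}n\Big(m+\frac{\Lambda_H(m)}P\Big).$$
If $|H(u)|$ is of the order of a power of $\langle u\rangle$, then $\Lambda_H$ has the same order as $\Xi_H$, with no logarithm. We select
$$\hat m=\operatorname*{argmin}_{m\in\mathcal M_N}\big\{-\|f_{H,m}\|^2+\mathrm{pen}_H(m)\big\}.$$

**Proposition 3.1.** *Let $H$ be deterministic with $|H|\le N^2$. Assume either that $P=1$, or that $\|(HD)^2\|_m\le5\sqrt m$ for all $m\in\mathcal M_N$. Then*
$$\mathbb E\|f_{H,\hat m}-f\|^2\le C\min_{m\in\mathcal M_N}\big\{\|f-f_m\|^2+\mathrm{pen}_H(m)\big\}+C\|(HD-1)f^*\|_N^2+\frac{C'}N,$$
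*where $C$ is numerical and $C'$ depends only on an upper bound for $\|f\|$.*

We denote by $\hat f$ and $\tilde f$ the estimators $f_{H,\hat m}$ obtained with $H=\hat H$ and $H=\tilde H$.

### 3.1. Adaptive procedure for arbitrary errors

**Theorem 3.2.** *In Setting I, with constants as in Proposition 3.1,*
$$\begin{aligned}\mathbb E\|\hat f-f\|^2\le{}&C\min_{m\in\mathcal M_N}\Big\{\|f-f_m\|^2+\frac mN+\frac{\Lambda_{1/D}(m)}{NP}\Big\}\\&+C\int|f^*(u)|^2\Big(1\wedge\frac{\log N}N\,\Gamma(u/\tau)^2\Big)du+\frac{C'}N.\end{aligned}\tag{9}$$
*One always has $\Gamma^2\le|\varphi|^{-8}$. Suppose that, for some $a>1/3$, the function $\langle v\rangle^a|\varphi(v)|$ is within constant factors of a nonincreasing function of $|v|$. Then $\Gamma^2\le C_\varphi|\varphi|^{-6}$.*

To compare with Mabon (2014), take $d=1$. The part $|u|>\pi m$ of the integral is at most $2\pi\|f-f_m\|^2$. On the remaining part use $\Gamma^2\le|\varphi|^{-8}$. Also, $\Lambda_{1/D}\le C\,\Xi_{1/D}\log(1+\Xi_{1/D})$ because $\Xi_{1/D}(m)\ge m$. Hence $\hat f$ satisfies the inequalities of her Theorems 3.1 and 3.2 for every error distribution they allow.

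The condition giving the power 6 holds if $|\varphi(v)|\asymp\langle v\rangle^{-\gamma}$ with $\gamma>1/3$. It also holds if $|\varphi(v)|\asymp\langle v\rangle^{-\gamma}e^{-\mu|v|^b}$ with $\mu,b>0$.

### 3.2. Adaptive procedure for ordinary smooth errors

**Theorem 3.3.** *In Setting II,*
$$\mathbb E\|\tilde f-f\|^2\le C\min_{m\in\mathcal M_N}\Big\{\|f-f_m\|^2+\frac{m^{2r\gamma+1}}N\Big\}+C\int|f^*(u)|^2\big(1\wedge\kappa_\gamma(u)^2\big)du+\frac{C'}N.$$
*The constant $C$ depends only on $\gamma$, $K$ and the design. The constant $C'$ depends in addition on an upper bound for $\|f\|$.*

This bound has no logarithmic factor. It applies to both effects, without symmetry, equal spacing or an observation at time $0$.

## 4. Discussion about resulting rates

Let $\mathcal P$ be the set of models satisfying (A1)–(A3) with $f\in\mathcal S(s,L)$ and $f_\varepsilon\in\mathcal E(\gamma,K)$, for a fixed design.

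**Theorem 4.1.** *Let $s>1/2$, $\gamma>1/2$, $L>0$, and*
$$E=\max(2s+2r\gamma+1,\ 6\gamma-1).$$

*(i) The estimator $\tilde f$, which depends on none of $s,L,\gamma,K$, satisfies $\sup_{\mathcal P}\mathbb E\|\tilde f-f\|^2\le CN^{-2s/E}$.*

*(ii) If $K\ge K_0(\gamma)$ and $N$ is large enough, every estimator $\check f$ based on all the data satisfies $\sup_{\mathcal P}\mathbb E\|\check f-f\|^2\ge cN^{-2s/E}$. This remains true if $\alpha$ and $\beta$ are required to be independent and the errors symmetric.*

*The constants $c,C>0$ depend only on $s,L,\gamma,K$ and the design.*

Thus the known-error rate $N^{-2s/(2s+2r\gamma+1)}$ can be attained with unknown errors if and only if $s\ge(3-r)\gamma-1$.

| Target | From the bounds of Mabon (2014), up to logarithms | Minimax rate |
|---|---|---|
| $f_\beta$ | $N^{-2s/\max(2s+4\gamma+1,\,8\gamma)}$ | $N^{-2s/\max(2s+4\gamma+1,\,6\gamma-1)}$ |
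| $f_\alpha$, time $0$ observed | $N^{-2s/\max(2s+2\gamma+1,\,8\gamma)}$, symmetric errors | $N^{-2s/\max(2s+2\gamma+1,\,6\gamma-1)}$ |
| $f_\alpha$, time $0$ not observed | not covered | $N^{-2s/\max(2s+4\gamma+1,\,6\gamma-1)}$ |

*Table 1. Rates for a fixed design.*

For the slope with Laplace errors, the known-error rate is reached from $s=1$ onwards, whereas (2) requires $s\ge7/2$. At $s=1$ the rate improves from $N^{-1/8}$ to $N^{-2/11}$.

Table 1 of Mabon (2014) lists a rate for $f_\beta$ which, for fixed $J$, equals the known-error rate for all $s$. That rate does not follow from (2): Lemma A.5 there treats $|\varphi(u)|^{-8}$ as having order $|u|^{4\gamma}$ instead of $|u|^{8\gamma}$. By Theorem 4.1(ii), no estimator attains it over $\mathcal P$ when $s<\gamma-1$.

Theorem 3.2 also covers a growing number of times.

**Corollary 4.2.** *In Setting I, let $\theta=\beta$, let $\Delta$ be fixed and take $d=\lfloor J/2\rfloor$. If $f_\beta\in\mathcal S(s,L)$ and $|\varphi(v)|\asymp\langle v\rangle^{-\gamma}$ with $\gamma>1/3$, then*
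$$\mathbb E\|\hat f-f_\beta\|^2\le C\Big[N^{-\frac{2s}{2s+1}}+\big(NJ^{4\gamma+1}\big)^{-\frac{2s}{2s+4\gamma+1}}+J^{-2s}\Big(\frac{\log N}N\Big)^{\frac s{3\gamma}}\Big],$$
*where $C$ depends on neither $N$ nor $J$.*

The power 6 in Theorem 3.2 cannot be replaced by any fixed $b<6$ with constants uniform over each $\mathcal E(\gamma,K)$. This would give the rate $N^{-2s/\max(2s+4\gamma+1,\,b\gamma)}$ up to logarithms, which contradicts Theorem 4.1(ii) for large $\gamma$.

We do not claim that the dependence on $J$ in Corollary 4.2 is optimal. If the derivative condition in (6) is dropped, our results leave a gap between the exponents $6\gamma-1$ and $6\gamma$. The numerical constants in the procedures were chosen for the proofs and have not been calibrated by simulation.

## 5. Proofs

### 5.1. Proof of Proposition 2.1

The bound $|\hat H|\le N^2$ is immediate from (5). Let $v=u/\tau$. Let $\Omega_u$ be the event that the empirical versions of $A(2^{-j}v)$ and $B(2^{-j}v)$, $0\le j\le\log_2N$, are all within $\delta_N$ of the true values. By Lemma A.1(i), $\mathbb P(\Omega_u^c)\le8(1+\log_2N)N^{-16}$. We work on $\Omega_u$.

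Suppose that $\delta_N\hat\Gamma_{\hat\ell}(v)\le1/4$. Each empirical modulus $\hat z$ entering $\hat F_{\hat\ell}$, with true value $z$, satisfies $|z/\hat z-1|\le\delta_N/\hat z\le1/4$. Hence $|\log(z/\hat z)|\le\frac43\delta_N/\hat z$, and summing gives
$$\Big|\log\frac{|\varphi(v)|}{\hat F_{\hat\ell}(v)}\Big|\le\frac43\,\delta_N\hat\Gamma_{\hat\ell}(v)\le\frac13.\tag{10}$$
Since $\hat H(u)=0$ otherwise, $|\hat HD|\le e^{2/3}<2$ on $\Omega_u$. This also proves the second inequality when $\delta_N\Gamma(v)>1/8$.

Now let $\delta_N\Gamma(v)\le1/8$. A minimizer $\ell$ of $\Gamma_\ell(v)$ satisfies $2^\ell\le\Gamma(v)\le N$, and every modulus entering $\Gamma_\ell(v)$ is at least $8\delta_N$. Therefore $\hat\Gamma_{\hat\ell}\le\hat\Gamma_\ell\le\frac87\Gamma$, and (10) applies. As $|\varphi(v)|\ge1/\Gamma(v)\ge8\delta_N$, we get $\hat F_{\hat\ell}(v)\ge1/N$. Both conditions in (5) hold, and (10) yields $|\hat HD-1|\le C\delta_N\Gamma(v)$. □

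### 5.2. Proof of Equation (7) and of Proposition 2.2

Take continuous logarithms vanishing at $0$, and let $Tg(v)=g(-pv)+g(-qv)$. Equation (4) reads $\log\psi=(I+T)\log\varphi$, so that
$$\log\varphi=\sum_{k<\ell}(-T)^k\log\psi+(-T)^\ell\log\varphi.$$
The errors are centred with finite variance, so both logarithms are $O(x^2)$ on compact sets. At a fixed $v$, the remainder is therefore $O((p^2+q^2)^\ell)$, and the expanded series converges absolutely. This proves (7).

For $g\ge1/2$, we have $\kappa_g\ge n^{-1/2}$. Moreover, $\kappa_g(u)\le1$ is equivalent to $\langle u\rangle\le V_g$, and
$$V_g\le n^{1/(6g-1)}\le n^{1/(4g)}.$$
So (8) gives $|\tilde H|\le n^{1/2}n^{1/4}\le N^2$.

Since $p+q=1$, replacing $\varphi(v)$ by $e^{-ivx_0}\varphi(v)$ leaves (4) unchanged. Hence (6) implies
$$|\psi(x)|\asymp\langle x\rangle^{-3\gamma},\qquad|\psi'(x)|\le C\langle x\rangle^{-3\gamma-1}.\tag{11}$$
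In particular $\psi$ is integrable, so $R$ has a density bounded by $C$.

*Step 1: the pilot estimator.* Let
$$\Omega=\Big\{\max_{2\le k\le N}|\mathbb M_0e^{ikR}-\psi(k)|\le n^{-1/4}/2\Big\}.$$
Lemma A.1(i) gives the stated bound on $\mathbb P(\Omega^c)$. On $\Omega$ and for large $N$, (11) gives $\hat k\asymp n^{1/(12\gamma)}$, whence $|\hat\gamma-\gamma|\le C/\log N$. For $|x|\le CN$, replacing $\hat\gamma$ by $\gamma$ thus changes $\langle x\rangle^{\hat\gamma}$, $x_{\hat\gamma}$ and $\kappa_{\hat\gamma}(x)$ only by bounded factors. The same holds for $W(x)$ when also $|x|\ge1$.

From now on we condition on $I_0$ and work on $\Omega$. Write $\kappa=\kappa_\gamma$ and $\|\zeta\|_{(3)}=(\mathbb E|\zeta|^3)^{1/3}$.

*Step 2: the error of $\tilde\psi$.* We claim that there is $c_1\in(0,1]$ such that
$$\Big\|\frac{\tilde\psi(yv)}{\psi(yv)}-1\Big\|_{(3)}\le C|y|^{7/6}\kappa(v)\qquad\text{if }|y|\le1\text{ and }\kappa(v)\le c_1.\tag{12}$$
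Put $x=yv$, so that $|x|\le V_\gamma\le n$. Note that $\kappa(v)/\langle v\rangle^{7/6}$ is nondecreasing in $|v|$ and equals $n^{-1/2}$ at $0$.

If $|x|\le1$, then $\tilde\psi(x)$ is unbiased because $\mathbb ER=0$. We have $|e^{iz}-1-iz|\le2|z|^{7/6}$ and $\mathbb E|R|^{7/2}\le C$. By Lemma A.1(ii), the left side of (12) is at most $Cn^{-1/2}|x|^{7/6}\le C|y|^{7/6}\kappa(v)$.

If $|x|>1$, then $\kappa(x)\le C|y|^{7/6}\kappa(v)$, so it is enough to obtain the bound $C\kappa(x)$. For $1<|x|\le x_{\hat\gamma}$, Lemma A.1(ii) and (11) give $Cn^{-1/2}\langle x\rangle^{3\gamma}\le C\kappa(x)$.

For $|x|>x_{\hat\gamma}$, put
$$z=(|x|^{6\gamma-1}/n)^{1/3}=x_\gamma^{-1}(|x|/x_\gamma)^{2\gamma-1/3}.$$
In this range $\kappa(x)\asymp x_\gamma^{-1}(|x|/x_\gamma)^{\rho_\gamma}$, so $z\le C\kappa(x)$. Also $W=W(x)\asymp|x|z$, so $W\le|x|/2\le n$ if $c_1$ is small. The mean of $\tilde\psi(x)$ is the average of $\psi$ over $[x-W,x+W]$. By (11), the relative bias is at most $CW/|x|\le Cz$.

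Since $R$ has a bounded density, the second and third absolute moments of $\sin(WR)/(WR)$ are at most $C/W$. By Lemma A.1(ii) and $W\le n$, the relative stochastic error is at most
$$C|x|^{3\gamma}\big((nW)^{-1/2}+n^{-2/3}W^{-1/3}\big)\le C|x|^{3\gamma}(nW)^{-1/2}=C\big(z^3|x|/W\big)^{1/2}\le Cz.$$
This proves (12).

*Step 3: conclusion.* Since $|D(u)|\asymp\langle u\rangle^{-r\gamma}$, definition (8) implies
$$|\tilde H(u)D(u)|\le C\kappa(u)^{-1/2}.\tag{13}$$
This proves the proposition when $\kappa(u)\ge c_0$, for any fixed $c_0>0$. Let then $\kappa(u)<c_0$, with $c_0$ small, and put
$$\Sigma=\sum_{l=1}^r\sum_{j,k\ge0}\binom{j+k}j\Big|\frac{\tilde\psi}{\psi}\big((-p)^j(-q)^kd_lu\big)-1\Big|.$$
We have $\kappa(d_lu)\le C\kappa(u)\le c_1$ and $p^{7/6}+q^{7/6}<1$. So (12) gives
$$\|\Sigma\|_{(3)}\le C\kappa(u)\sum_{k\ge0}(p^{7/6}+q^{7/6})^k\le C\kappa(u).$$

On $\{\Sigma\le1/4\}$, (7) shows that $\tilde D/D=e^w$ with $|w|\le2\Sigma$. Then $|\tilde D|\ge|D|/2$, so both conditions in (8) hold if $c_0$ is small. It follows that $|\tilde HD-1|\le4\Sigma\le1$.

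The complementary event has probability at most $C\kappa(u)^3$. By (13), it contributes at most $C\kappa(u)^2$ to $\mathbb E|\tilde HD-1|^2$ and at most $C\kappa(u)$ to $\mathbb E|\tilde HD|^4$. □

### 5.3. Proof of Proposition 3.1

We drop the subscript $H$ from the penalty and its components. Put
$$G=HDf^*,\qquad\zeta=H\,\mathbb M_2X-G,\qquad\mathcal R=\max_{k\in\mathcal M_N}\big(\|\zeta\|_k^2-\mathrm{pen}(k)/4\big)_+.$$

*Step 1: a deterministic inequality.* Let $b(k)=\|G\|_N^2-\|G\|_k^2$ and $\mathcal L=\|\zeta\|_{\hat m}^2+b(\hat m)$. Fix $m\in\mathcal M_N$.

If $\hat m\le m$, the definition of $\hat m$ gives $\|G+\zeta\|_m^2-\|G+\zeta\|_{\hat m}^2\le\mathrm{pen}(m)$. Hence $b(\hat m)-b(m)\le2\,\mathrm{pen}(m)+2\|\zeta\|_m^2$.

If $\hat m>m$, the same definition gives
$$\mathrm{pen}(\hat m)-\mathrm{pen}(m)\le2b(m)+2\|\zeta\|_{\hat m}^2\le2b(m)+\tfrac12\mathrm{pen}(\hat m)+2\mathcal R.$$
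Hence $\mathrm{pen}(\hat m)\le2\,\mathrm{pen}(m)+4b(m)+4\mathcal R$.

In both cases $\mathcal L\le3(b(m)+\mathrm{pen}(m)+\mathcal R)$. By Plancherel's formula,
$$\|f_{H,\hat m}-f\|^2\le2\mathcal L+2\|G-f^*\|_N^2+\|f-f_N\|^2,$$
and $b(m)\le2\|f-f_m\|^2+2\|G-f^*\|_N^2$. It remains to prove that $\mathbb E\mathcal R\le C'/n$.

*Step 2: variances.* Fix $m$. Put $S=m+\Xi(m)/P$ and $S'=m+\Lambda(m)/P\ge S$. By independence,
$$\mathbb E\big[X(u)\overline{X(u')}\big]=f^*(u-u')\Big[\Big(1-\frac1P\Big)D(u)\overline{D(u')}+\frac1PD(u-u')\Big].\tag{14}$$
The first term in brackets vanishes if $P=1$. Otherwise $\|HD\|_m^2\le\sqrt m\,\|(HD)^2\|_m\le5m$. So in both cases $\mathbb E\|HX\|_m^2\le5S$.

Let $\nu$ be the supremum of $\mathbb E|\langle HX,t\rangle_m|^2$ over $\|t\|_m\le1$, so that $\nu\le5S$. It is the norm of the operator whose kernel is $H(u)\overline{H(u')}$ times (14).

A kernel bounded by $|f^*(u-u')|\,|\chi(u)|\,|\chi(u')|$ has Hilbert–Schmidt norm at most $\min(\|\chi\|_m^2,\ \|f\|\,\|\chi^2\|_m)$. The first bound uses $|f^*|\le1$, and the second uses $2|\chi(u)\chi(u')|^2\le|\chi(u)|^4+|\chi(u')|^4$. Taking $\chi=HD$ and $\chi=H$ gives
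$$\nu\le5\|f\|\sqrt m+\frac{\min(\Xi,\|f\|Q)}P\le S'\Big(\frac{5\|f\|}{\sqrt S}+\max\Big(\frac1\lambda,\frac{\|f\|}{\lambda^2}\Big)\Big).$$
Since $\lambda\ge\log(e+S)$, there is $S_0$, depending only on a bound for $\|f\|$, such that
$$\nu\le2S'/\log(e+S)\qquad\text{if }S\ge S_0.\tag{15}$$

*Step 3: concentration.* The norm $\|HX\|_m$ does not depend on $\theta$, and changing one $\eta_j$ changes it by at most $2\sqrt\Xi/P$. Lemma A.1(iii) gives $\mathbb P(\|HX\|_m>\sqrt{5S}+y)\le e^{-y^2/(2S)}$. Also $\|G\|_m\le\sqrt{5S}$. So Lemma A.2 applies to $HX-G$ with $\sigma^2=5S$ and $b=C\sqrt S$.

Put $\Upsilon=(\sqrt n\|\zeta\|_m-2\sqrt{5S})_+$, so that $n\|\zeta\|_m^2\le40S+2\Upsilon^2$. Integrating the tail bound of Lemma A.2 yields
$$\mathbb E\big(n\|\zeta\|_m^2-100S'\big)_+\le2\int_{30S'}^\infty\mathbb P(\Upsilon^2>z)\,dz\le6\nu e^{-10S'/\nu}+CSe^{-c\sqrt n/\log n}.$$
If $S\ge S_0$, the first term is at most $30S^{-4}\le30m^{-4}$ by (15). Fewer than $S_0$ values of $m$ have $S<S_0$, and for each of them the first term is at most $30S_0$. Since $S\le2N^5$, the second terms have a bounded sum over $m\le N$. Therefore $n\,\mathbb E\mathcal R\le C'$. □

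### 5.4. Proofs of Theorems 3.2 and 3.3

We condition on the groups $I_0$ and $I_1$ and apply Proposition 3.1. Since $|H|\le N^2$, the loss never exceeds $2N^5+2\|f\|^2$. Events of probability $O(N^{-6})$, as well as the values $N<N_0$, are therefore absorbed in the term $C'/N$.

*Proof of Theorem 3.2.* Let $\mathcal B$ be the random set of those $u$ for which $\Omega_u$ fails. By Fubini's theorem, $\mathbb E\|\hat H^2\mathbf 1_{\mathcal B}\|_N^2\le CN^{-6}$. We may thus restrict to the event $\|\hat H^2\mathbf 1_{\mathcal B}\|_N\le1$. On this event, Proposition 2.1 and $|D|\le1$ give, for all $m\in\mathcal M_N$,
$$\|(\hat HD)^2\|_m\le4\sqrt m+1\le5\sqrt m,$$
$$\Xi_{\hat H}\le4\Xi_{1/D}+\sqrt m\le5\Xi_{1/D},\qquad Q_{\hat H}\le4Q_{1/D}+1\le5Q_{1/D}.$$
So Proposition 3.1 applies, and $\Lambda_{\hat H}\le C\Lambda_{1/D}$. By Proposition 2.1 again,
$$\mathbb E|\hat H(u)D(u)-1|^2\le C\big(1\wedge\delta_N^2\Gamma(u/\tau)^2\big)+CN^{-11}.$$
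Integrating against $|f^*|^2$ proves (9).

Clearly $\Gamma\le\Gamma_0=|\varphi|^{-4}$. Under the additional condition, $|\varphi(x)|\ge c(\langle v\rangle/\langle x\rangle)^a|\varphi(v)|$ whenever $|x|\le|v|$. Let $\ell\ge0$ be the least integer with $2^{-\ell}|v|\le1$. For $j<\ell$ we get $B(2^{-j}v)\ge c\,2^{3aj}|\varphi(v)|^3$. Moreover $2^\ell/A(2^{-\ell}v)\le C\langle v\rangle\le C|\varphi(v)|^{-3}$. As $3a>1$, summing gives $\Gamma_\ell(v)\le C|\varphi(v)|^{-3}$. □

*Proof of Theorem 3.3.* Here $P=1$. We work on $\Omega$ and take expectations given $I_0$. Proposition 2.2 bounds $\mathbb E\|(\tilde HD-1)f^*\|_N^2$ by the stated integral. It also gives $\mathbb E|\tilde H(u)|^4\le C\langle u\rangle^{4r\gamma}$, so that
$$\mathbb E\,\Xi_{\tilde H}(m)\le Cm^{2r\gamma+1},\qquad\mathbb E\,Q_{\tilde H}(m)^2\le Cm^{4r\gamma+1}.$$
Since $\lambda^4\le C(e+m+\Xi)^{1/(2r\gamma+1)}$, Jensen's inequality gives $\mathbb E\lambda_{\tilde H}(m)^4\le Cm$. By the Cauchy–Schwarz inequality, $\mathbb E\Lambda_{\tilde H}(m)\le Cm^{2r\gamma+1}$, and the theorem follows. □

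### 5.5. Proofs of Theorem 4.1(i) and Corollary 4.2

*Proof of Theorem 4.1(i).* The minimum in Theorem 3.3 is at most $CN^{-2s/(2s+2r\gamma+1)}$. It remains to show that
$$1\wedge\kappa_\gamma(u)^2\le\langle u\rangle^{2s}n^{-2s/E}.$$

If $s>\rho_\gamma$, then $s>2\gamma-1/3$, so $6\gamma\le2s+2\gamma+1\le E$. Hence $1\wedge\kappa_\gamma^2\le1\wedge(\langle u\rangle^E/n)\le(\langle u\rangle^E/n)^{2s/E}$.

If $s\le\rho_\gamma$, then $1\wedge\kappa_\gamma^2\le(\langle u\rangle/V_\gamma)^{2s}$. Here $V_\gamma=n^{1/E'}$ with $E'=(6\gamma+2)\rho_\gamma/(\rho_\gamma+1)$. For $\gamma\ge3/4$ we have $E'=6\gamma-1\le E$. For $\gamma<3/4$ we have $E'=7(6\gamma+2)/13\le2\gamma+2\le E$. □

*Proof of Corollary 4.2.* Here $\tau\asymp P\asymp J$, and
$$\Xi_{1/D}\le Cm\langle m/J\rangle^{4\gamma},\qquad Q_{1/D}\le C\sqrt m\,\langle m/J\rangle^{4\gamma},\qquad\lambda_{1/D}^2\le C\sqrt m.$$
The expression in braces in (9) is therefore at most $C\big(m^{-2s}+m/N+m^{4\gamma+1}/(NJ^{4\gamma+1})\big)$. Taking for $m$ the integer part of $N^{1/(2s+1)}\wedge(NJ^{4\gamma+1})^{1/(2s+4\gamma+1)}$ gives the first two terms.

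Next, $\Gamma(u/\tau)^2\le C\langle u/J\rangle^{6\gamma}$. In the integral, the range $|u|\le J$ contributes at most $C\log N/N$. The range $|u|>J$ contributes at most $CJ^{-2s}(\log N/N)^{1\wedge s/(3\gamma)}$. Finally, $\log N/N\le CN^{-2s/(2s+1)}$. □

### 5.6. Proof of Theorem 4.1(ii)

We bound $\chi^2$ distances by a weighted Plancherel identity, as in Fan (1991). We also compensate a change of the target by a change of the errors, as in Neumann (1997). The difficulty here is that this compensation must work for all pairs of times at once.

*Step 1: the submodel.* Let $\theta'$ be the other effect. Write $Y_j=a_j\theta+b_j\theta'+\varepsilon_j$, where $(a_j,b_j)=(t_j,1)$ if $\theta=\beta$, and $(a_j,b_j)=(1,t_j)$ if $\theta=\alpha$.

Fix an even Schwartz probability density $h$ such that $h^*$ is supported in $[-1,1]$. Let $\theta'$ have density $h$ and be independent of $\theta$. The densities of $\theta$ will have the form
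$$f(x)=h(x)\Big(1+\sum_lw_l\cos(u_lx)\Big),\qquad\sum_l|w_l|\le1,\quad\sum_lw_l^2u_l^{2s}\le6^{2s},\tag{16}$$
where the frequencies $u_l\ge3$ are at least $3$ apart. The terms in (16) have disjoint Fourier supports. So $f$ is a density, $f\le2h$, and $\int|f^*|^2\langle u\rangle^{2s}du\le C_s\|h\|^2$. By dilating $h$ we make this bound at most $L$.

Let $g_0$ be the equal mixture of two laws: the difference of two independent gamma variables of shape $\gamma/2$, and the law with density proportional to $\langle x\rangle^{-6}$. Its Fourier transform is
$$\varphi_0(v)=\tfrac12\langle v\rangle^{-\gamma}+\tfrac12e^{-|v|}(1+|v|+v^2/3).$$
Choose $K_0$ so that $g_0\in\mathcal E(\gamma,K_0/3)$ with $x_0=0$. We have $g_0(x)\ge c\langle x\rangle^{-6}$. If $\gamma<1$, we also have $g_0(x)\ge c|x|^{\gamma-1}$ for $0<|x|\le1$, as is seen by restricting the convolution integral of the gamma densities to $[|x|,2|x|]$.

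Every error density used below lies between $g_0/2$ and $3g_0/2$, and satisfies $|\varphi^{(k)}(v)|\le C\langle v\rangle^{-\gamma}$ for $k\le3$. The vector $(Y_1,\dots,Y_J)$ has characteristic function
$$\Psi(\xi)=f^*(a\cdot\xi)\,h^*(b\cdot\xi)\prod_j\varphi(\xi_j).$$
Its density is at least $c\prod_j\langle y_j\rangle^{-6}$, because the densities (16) are uniformly tight. For two such models, Plancherel's formula gives
$$\chi^2\le C\sum_{\mathbf k\in\{0,1,2,3\}^J}\int|\partial^{\mathbf k}(\Psi-\Psi')(\xi)|^2d\xi.\tag{17}$$
For these multi-indices, $|\partial^{\mathbf k}\Psi|^2\le C\Pi$, where $\Pi(\xi)=\prod_j\langle\xi_j\rangle^{-2\gamma}$.

*Step 2: two integrals.* Let $\mathcal T_u=\{\xi:|a\cdot\xi-u|\le1,\ |b\cdot\xi|\le1\}$. Let $|\xi|_{(1)}\ge|\xi|_{(2)}\ge\cdots$ be the ordered moduli of the coordinates of $\xi$. We claim that
$$\int_{\mathcal T_u}\Pi\le C|u|^{-2r\gamma}\qquad\text{for large }|u|,\tag{18}$$
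$$\int_{\mathcal T_u\cap\{|\xi|_{(3)}\ge y\}}\Pi\le Cy^{1-6\gamma}\qquad\text{for all }u\text{ and all }y\ge1.\tag{19}$$

Split the domain according to the ordering of the coordinates, and let $i,j$ index the two largest. When the other coordinates are fixed, $(\xi_i,\xi_j)$ lies in a parallelogram of area $4/|t_i-t_j|$. Each remaining factor $\langle\xi_l\rangle^{-2\gamma}$ is integrable, since $\gamma>1/2$.

On $\mathcal T_u$ we have $|\xi|_{(1)}\ge c|u|$. If $r=2$, no $b_l$ vanishes, and $|b\cdot\xi|\le1$ forces $|\xi|_{(2)}\ge c|u|$ as well. This proves (18). In (19), the two largest coordinates contribute at most $y^{-4\gamma}$, and integrating the third contributes $Cy^{1-2\gamma}$.

*Step 3: the exponent $2s+2r\gamma+1$.* Keep the error density $g_0$, and let $M=\lceil N^{1/(2s+2r\gamma+1)}\rceil$. In (16), take $u_l=3l$ and $w_l\in\{0,M^{-s-1/2}\}$ for $M<l\le2M$. The constraints hold because $s>1/2$.

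If two of these models differ only in $w_l$, then $\Psi-\Psi'$ is supported in $\mathcal T_{u_l}\cup\mathcal T_{-u_l}$, and its squared derivatives are at most $CM^{-2s-1}\Pi$. By (17) and (18), $\chi^2\le CM^{-2s-1-2r\gamma}\le C/N$. Lemma A.3 gives the lower bound $cM^{-2s}$.

*Step 4: a perturbation of the errors.* For $i<j$, let $z^{ij}\in\mathbb R^J$ be the unique vector supported on $\{i,j\}$ with $a\cdot z^{ij}=1$ and $b\cdot z^{ij}=0$. Let $\mathcal Z$ be the finite set of all the numbers $\pm z^{ij}_l$. It contains $0$.

Choose a real even $\omega\in C_c^\infty(\mathbb R)$ which is constant near each point of $\mathcal Z$ and takes the following values at $z\in\mathcal Z$:
$$\omega(z)=\tfrac12\mathbf 1_{\{z\ne0\}}\quad\text{if }\theta=\beta,\qquad\omega(z)=\sin^2(\pi z/2)\quad\text{if }\theta=\alpha.$$
If $\theta=\beta$, each $z^{ij}$ has exactly two nonzero entries. If $\theta=\alpha$, then $z^{ij}_i+z^{ij}_j=1$. In both cases $\omega$ vanishes near $0$, and
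$$\sum_{l=1}^J\omega(z^{ij}_l)=1\qquad\text{for all }i<j.\tag{20}$$

Now let $M=N^{1/(6\gamma-1)}$. For a small fixed $\mu>0$, put $\varphi_1(v)=\varphi_0(v)e^{\mu\omega(v/M)}$. The function $y\mapsto(\varphi_1-\varphi_0)(My)$ is supported in a fixed compact set avoiding $0$. Its derivatives of order at most $6$ are bounded by $C\mu M^{-\gamma}$. Hence $\varphi_1=g_1^*$ for a real even function $g_1$ of integral one, with
$$|g_1(x)-g_0(x)|\le C\mu M^{1-\gamma}\langle Mx\rangle^{-6}.$$
The right side is at most $C\mu\langle x\rangle^{-6}$ if $|x|\ge1$ or $\gamma\ge1$. Otherwise it is at most $C\mu|x|^{\gamma-1}$. So $|g_1-g_0|\le g_0/2$ for small $\mu$, uniformly in $M\ge1$.

Decreasing $\mu$ further, the factor $e^{\mu\omega(v/M)}$ lies in $[1/2,2]$ and its derivative is bounded by $\langle v\rangle^{-1}$. Thus $g_1$ is a symmetric density in $\mathcal E(\gamma,K_0)$, and it meets the requirements of Step 1.

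*Step 5: the exponent $6\gamma-1$.* For $\iota\in\{0,1\}$, consider the model with error density $g_\iota$ and target
$$f^{(\iota)}(x)=h(x)\big(1+e^{-\iota\mu}M^{-s}\cos(Mx)\big).$$
Then $\|f^{(1)}-f^{(0)}\|^2=cM^{-2s}$. The characteristic functions $\Psi_0$ and $\Psi_1$ are supported in the disjoint sets $\mathcal T_{\sigma M}$, $\sigma\in\{-1,0,1\}$. On $\mathcal T_{\sigma M}$,
$$\Psi_1(\xi)=\Psi_0(\xi)\exp\Big(\mu\Big[\sum_l\omega(\xi_l/M)-|\sigma|\Big]\Big).$$

Let $\xi\in\mathcal T_{\sigma M}$ satisfy $|\xi|_{(3)}<\delta M$, and let $i,j$ index its two largest coordinates. Solving the two linear constraints for $(\xi_i,\xi_j)$ gives
$$\max_l|\xi_l/M-\sigma z_l^{ij}|\le C(\delta+1/M).$$
Take $\delta$ small and fixed, and $M$ large. Since $\omega$ is constant near each point of $\mathcal Z$, (20) and $\omega(0)=0$ give $\sum_l\omega(\xi_l/M)=|\sigma|$.

So $\Psi_1-\Psi_0$ vanishes on the open set $\{|\xi|_{(3)}<\delta M\}$, together with its derivatives. By (17) and (19), $\chi^2\le CM^{1-6\gamma}=C/N$. Lemma A.3, applied to these two models, gives the lower bound $cM^{-2s}=cN^{-2s/(6\gamma-1)}$. With Step 3, this completes the proof. □

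## Appendix A

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. complex variables with empirical mean $\bar\zeta$.*

*(i) If $|\zeta_1|\le1$, then $\mathbb P(|\bar\zeta-\mathbb E\zeta_1|>y)\le4e^{-ny^2/4}$.*

*(ii) $(\mathbb E|\bar\zeta-\mathbb E\zeta_1|^3)^{1/3}\le Cn^{-1/2}(\mathbb E|\zeta_1|^2)^{1/2}+Cn^{-2/3}(\mathbb E|\zeta_1|^3)^{1/3}$.*

*(iii) If a real function $\Phi$ of $P$ independent variables changes by at most $b$ when one variable changes, then $\mathbb P(\Phi>\mathbb E\Phi+y)\le e^{-2y^2/(Pb^2)}$.*

These are the inequalities of Hoeffding and Rosenthal, applied to real and imaginary parts, and the bounded differences inequality. See Boucheron et al. (2013).

**Lemma A.2.** *Let $\zeta_1,\dots,\zeta_n$, $n\ge2$, be i.i.d. centred elements of a separable Hilbert space. Assume that $\mathbb E\|\zeta_1\|^2\le\sigma^2$, that $\mathbb E|\langle\zeta_1,t\rangle|^2\le\nu$ for $\|t\|\le1$, and that $\mathbb Ee^{\|\zeta_1\|/b}\le2$. Then, for a numerical $c>0$ and all $y>0$,*
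$$\mathbb P\Big(\Big\|\frac1{\sqrt n}\sum_k\zeta_k\Big\|\ge2\sigma+y\Big)\le e^{-y^2/(3\nu)}+3\exp\Big(-\frac{cy\sqrt n}{b\log n}\Big).$$

This is Theorem 4 of Adamczak (2008), applied to a countable dense subset of the unit ball. It is combined with the standard bound $Cb\log n$ on the exponential Orlicz norm of $\max_k\|\zeta_k\|$.

**Lemma A.3.** *Let $f^{(\sigma)}=f^{(0)}+\sum_{l=1}^k\sigma_lh_l$ for $\sigma\in\{0,1\}^k$, where $k\ge1$ and the $h_l$ are orthogonal with $\|h_l\|^2\ge\delta$. Let $P_\sigma$ be laws such that $\chi^2(P_\sigma,P_{\sigma'})\le C/N$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then every estimator $\check f$ based on $N$ i.i.d. observations satisfies $\max_\sigma\mathbb E_\sigma\|\check f-f^{(\sigma)}\|^2\ge ck\delta$, where $c>0$ depends only on $C$.*

This is Assouad's lemma. See Tsybakov (2009), Section 2.7.2.
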